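# Step length and bias of local samplers for incomplete data models defined by dynamical systems

Claude

*Autonomous unpublished manuscript*

## Abstract

When a regression function solves an ordinary differential equation (ODE), each evaluation of the conditional density of the non-observed data costs a numerical integration. Donnet and Samson (2007) avoid integrating at rejected Hastings-Metropolis candidates by linearizing at the current state. This paper studies how accurate any such strategy can be. A sampler is called local if it examines the target only at the points it outputs.

Consider the log-densities on $[0,1]^k$ with gradient bounded by $G\ge1$, and the local Markov chains whose median step on the uniform target is at least $r>50/G$. Their smallest worst-case stationary bias in total variation is $\exp\{-\Theta(k/(Gr)^2)\}$, provided $k/(Gr)^2$ exceeds a universal multiple of $G^2$. A finite-time version of the lower bound holds for samplers with arbitrary memory.

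For smooth models on the cube, the random walk of Donnet and Samson, run alone with reflected proposals, is also shown to converge. Its bias is $O(h+\eta)$, where $h$ is the solver step and $\eta$ the proposal radius. A linear ODE attains this order, although the solver is of second order.

**KEYWORDS:** Hastings-Metropolis algorithm, Incomplete data model, Local Linearization scheme, Minimax lower bound, ODE integration, Unadjusted sampler

## 1 Introduction

In pharmacokinetics and related fields, the observations depend on a non-observed parameter $\phi$ through a differential equation. Stochastic EM algorithms and Gibbs samplers both need draws of $\phi$ given the data. These usually come from a Hastings-Metropolis (H-M) algorithm, which solves the equation at every candidate, including those it rejects.

Donnet and Samson (2007) propose a modified H-M algorithm that saves these integrations. The solution at the candidate is predicted from quantities already computed at the current state, and the equation is solved only after the move has been accepted. They leave the convergence of this algorithm open. Assuming convergence, their Remark 2 bounds its bias by a term of order $\eta+h^2$. The present paper asks how small the bias can be made by any algorithm that never discards an integration.

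Earlier work analyses particular algorithms. Durmus and Eberle (2021) bound the bias of unadjusted Langevin and Hamiltonian schemes in high dimension. Livingstone et al. (2024) do so for an unadjusted Barker scheme, in which the gradient chooses the sign of the increment. Chen et al. (2026b) give upper and lower bounds for several midpoint schemes. These bounds are polynomial in the step. Perturbation theory (Rudolf and Schweizer, 2018) multiplies the error of a kernel by a relaxation time, and Lin et al. (2023) show that its square root suffices for certain graphical models.

Higher accuracy is available when evaluations may be discarded. Christen and Fox (2005) correct a local approximation by a second acceptance test. Chen et al. (2026a) use auxiliary gradient evaluations and a clipped rejection rule. For $G$-Lipschitz log-densities, they reach error $\varepsilon$ with a variance per coordinate of order $1/(G^2\log(1/\varepsilon))$. Velocity-jump samplers (Bouchard-Côté et al., 2018; Bierkens et al., 2019) need discard nothing: under thinning at a constant rate, every evaluation point has the target distribution at equilibrium. Their steps are then of order $1/G$, against $\sqrt k/G$ for the H-M algorithm.

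The main result here is a lower bound for all samplers that discard nothing, whatever derivatives or memory they use. We know of no earlier bound of this kind. It shows that accuracy $\varepsilon$ limits the step to the order
$$G^{-1}\sqrt{1+k/\log(1/\varepsilon)},$$
over any number of iterations small compared with $\varepsilon^{-1/3}$. When $\varepsilon\le e^{-CG^2}$, a Markov chain using one gradient per iteration attains this order with stationary bias at most $\varepsilon$, in every dimension.

Section 2 introduces the model and the samplers. Section 3 treats the modified H-M algorithm. Section 4 contains the lower bound and the matching construction. Section 5 applies the construction to the Local Linearization scheme, and Section 6 discusses the limits of the results. The longer proofs are in the appendices.

## 2 Models and notations

### 2.1 The model and its approximation

The observations are $y_j=H(f(t_j,\phi))+\epsilon_j$, $1\le j\le J$, with independent $\mathcal N(0,\sigma^2)$ errors, where
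$$\partial_tf(t,\phi)=F(f(t,\phi),t,\phi),\qquad f(t_0,\phi)=f_0(\phi).\tag{1}$$
Let $p\propto e^{\ell}$ be the conditional density of $\phi$ given $y$. Densities and the corresponding distributions are denoted by the same letter, and $D$ is the total variation distance. Sections 3 and 5 use the following assumptions.

* **Assumption H1:** $\phi$ takes its values in $K=[0,1]^k$, and its prior density is positive and $C^1$ on $K$.
* **Assumption H2:** $F$ is $C^3$, $f_0$ is $C^1$, $H$ is $C^2$, and (1) has a solution on $[t_0,T]$ for every $\phi\in K$.
* **Assumption H3:** the observation times belong to the grid $u_i=t_0+ih$ of $[t_0,T]$.

The Local Linearization (LL) scheme linearizes $F$ in $(f,t)$ at each grid point and integrates the resulting equation exactly. Let $f_h$ be its output and $p_h$ the corresponding conditional density. For small $h$, one has $\sup|f_h-f|\le Ch^2$ and $D(p_h,p)\le Ch^2$ (Donnet and Samson, 2007, Lemma 1 and Theorem 1).

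For $x\in K$, let $A_i$ and $B_i$ be $\partial_fF$ and $\partial_\phi F$ at $(f_h(u_i,x),u_i,x)$, and put $R_i=\int_0^he^{uA_i}du$. The LL2 scheme of the same authors predicts the solution at another point $x'$ by $f_{h,x}(u_i,x')=f_h(u_i,x)+d_i$, where
$$d_0=f_0(x')-f_0(x),\qquad d_{i+1}=e^{hA_i}d_i+R_iB_i(x'-x).\tag{2}$$

### 2.2 Random-walk kernels

Let $V$ be uniform on $[0,1]$, and let $U$ be independent of $V$ and uniform on $[-k^{-1/2},k^{-1/2}]^k$. The increment is $\delta=\eta VU$, so that $|\delta|<\eta$ almost surely. Write $s=\eta/\sqrt k$.

A point $x+\delta$ outside $K$ is brought back by reflection in the faces. Equivalently, every function on $K$ is extended to be even and 2-periodic in each coordinate.

A *weight* is a measurable function $w(x,V,U)$, bounded above and away from zero, such that $E\,w(x,V,U)\le1$ for all $x$. It defines the Markov kernel
$$P_w\psi(x)=\psi(x)+E\big[w(x,V,U)\{\psi(x+\delta)-\psi(x)\}\big].$$
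For a density $\mu$, let
$$\mathcal E_{\mu,w}(z)=\tfrac12\int_K\mu(x)\,E\big[w\,\{z(x+\delta)-z(x)\}^2\big]dx .$$
Write $W=P_1$ and $\mathcal E=\mathcal E_{1,1}$. Norms and variances refer to Lebesgue measure on $K$, except that $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$.

**Lemma 1** *Assume $s\le1$.*

1. *Each $P_w$ is uniformly ergodic.*
2. *For $\omega\in\pi\mathbb N^k$, the function $\prod_i\cos(\omega_ix_i)$ is an eigenfunction of $I-W$, with eigenvalue at least $\min(s^2|\omega|^2,1)/504$. In particular, $W$ is symmetric and $\mathcal E(z)\ge s^2\,\mathrm{Var}(z)/504$.*
3. *Let $P_w$ have a stationary density $\mu$, bounded above and away from zero. Let $\tilde w$ be a weight with $E[(\tilde w-w)^2/w]\le\chi^2$ for all $x$. Then the density $z_t$ of $\mu\exp\{t(P_{\tilde w}-I)\}$ with respect to $\mu$ satisfies*
$$\frac{d}{dt}\|z_t\|_\mu^2\le-\mathcal E_{\mu,w}(z_t)+2\chi^2\|z_t\|_\mu^2 .$$
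4. *In the setting of part 3, the stationary distribution $\nu$ of $P_{\tilde w}$ satisfies $D(\mu,\nu)\le C\chi/s$, where $C$ depends only on $\inf\mu$, $\sup\mu$ and $\inf w$.*

The proof is in Appendix A.

### 2.3 Local samplers

A sampler takes an unnormalized log-density $\ell$, a starting point $\phi^{(0)}$ and an independent random seed. It returns points $\phi^{(1)},\phi^{(2)},\dots$ of $K$.

**Definition 1** *A sampler is local if, for every $n$, starting point and seed, the points $\phi^{(1)},\dots,\phi^{(n)}$ are unchanged when $\ell$ is replaced by a function that agrees with it near $\phi^{(0)},\dots,\phi^{(n-1)}$.*

A local sampler may use all the derivatives of $\ell$ at all its past states. It may also carry a velocity or adapt its parameters.

Every smooth negative $\ell$ comes from a model of Section 2.1. Take a uniform prior, $F=\sqrt{-2\ell(\phi)}$, $f_0=0$, $H(f)=f$, $\sigma=1$, and one observation $y=0$ at time $t_0+1$. In these models, integrating (1) at $\phi$, with sensitivities of any order, reveals only the derivatives of $\ell$ at $\phi$. An algorithm that integrates only at accepted states is therefore local.

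Let $\mathbb P_\ell$ be the law of the run on $\ell$ when $\phi^{(0)}\sim p$. The error and the step at iteration $n$ are
$$e_n(\ell)=D\big(\mathbb P_\ell(\phi^{(n)}\in\cdot),\,p\big),\qquad\Delta_n=\min_{j<n}|\phi^{(n)}-\phi^{(j)}| .$$
For a Markov chain with stationary distribution $\nu$, the contraction of total variation gives
$$e_n(\ell)\le2D(\nu,p).\tag{3}$$
Finally, $\mathcal C_G$ is the set of $C^\infty$ functions $v$ on $K$ with $|\nabla v|\le G$.

## 3 The modified Hastings-Metropolis algorithm

At the state $x$, this algorithm proposes the reflected point $x'$ of Section 2.2. It applies the Metropolis test, computing the likelihood of $x$ from $f_h(\cdot,x)$ and that of $x'$ from $f_{h,x}(\cdot,x')$. No other type of move is interleaved.

**Theorem 1** *Assume H1–H3, and let $h$ and $\eta$ be small enough.*

1. *The modified H-M algorithm is uniformly ergodic.*
2. *Its stationary distribution satisfies $D(\nu_{h,\eta},p)\le C(h+\eta)$.*
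3. *Consider $\partial_tf=-(1+\phi)f$, $f(0)=1$, with $\phi$ uniform on $[0,1]$, $H(f)=f$, $\sigma=1$ and one observation $y=1$ at time $1$. Then $p_h=p$, but $D(\nu_{h,\eta},p)\ge c(h+\eta)$.*

*The positive constants $c$ and $C$ do not depend on $h$ or $\eta$.*

The proof is in Appendix C.

**Remark 1** Letting $\eta\to0$ in part 3 shows that no bound $C_1\eta+C_2h^2$ holds with constants independent of $\eta$ and $h$. In the argument for Remark 2 of Donnet and Samson (2007), the constant of their Lemma 2 depends on the mixing rate, and hence on $\eta$ when the random walk is run alone. The example does not concern a random walk mixed with proposals from the prior at a fixed frequency.

## 4 Optimal accuracy of local samplers

### 4.1 The lower bound

**Theorem 2** *Let $\ell_0$ be continuous on $K$, $G>0$ and $n\ge1$. Assume that a local sampler satisfies $e_n(\ell_0+v)\le\varepsilon$ for every $v\in\mathcal C_G$.*

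1. *If $\varepsilon=0$, then $\mathbb P_{\ell_0}(\Delta_n>b)\le e^{-Gb}$ for every $b>0$.*
2. *If $0<\varepsilon<1$, then for every $u>0$,*
$$\mathbb P_{\ell_0}\left(\Delta_n>\frac{20u}{G}\sqrt{\max\Big(1,\frac{3k}{\log(1/\varepsilon)}\Big)}\right)\le3e^{-u}+40\,n\,\varepsilon^{1/3}.$$

The proof digs sparse holes in the target. A sampler that jumps into unexplored territory lands in them too often. Hiding bumps from an algorithm is a standard device (see e.g. Chewi et al., 2023). Here the holes are cylinders over a random subspace of dimension about $\log(1/\varepsilon)$, which keeps their mass above $\varepsilon$.

**Proof** *Step 1: construction of the holes.* Fix $a,b,\tau>0$ and an $m\times k$ matrix $\Pi$ with orthonormal rows. Put $R=b+2a$. Choose a smooth function $\theta:[0,\infty)\to[-Gb,0]$ with $|\theta'|\le G$, equal to $-Gb$ on $[0,a]$ and to $0$ on $[R-a/2,\infty)$.

Take a homogeneous Poisson process on $\mathbb R^m$ whose mean number of points in a ball of radius $a$ is
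$$\kappa=\frac{\tau}{(n+1)(5+2b/a)^m}.$$
Keep those of its points that have no other point within distance $2R$, and set
$$v(x)=\sum_{z\text{ kept}}\theta(|\Pi x-z|).$$
The terms have disjoint supports, so $v\in\mathcal C_G$. Let $A$ and $O$ be the sets of $x\in K$ such that $\Pi x$ is within distance $a$, respectively $R$, of a kept point. Then $v=-Gb$ on $A$, and $v$ vanishes near every point outside $O$.

*Step 2: comparison of two runs.* Fix the Poisson configuration. Let $p_0\propto e^{\ell_0}$ and $p=p_0e^v/Z$. Since $v\le0$, we have $Z\le1$. Consider the event
$$\Omega=\{\phi^{(0)},\dots,\phi^{(n-1)}\notin O,\ \phi^{(n)}\in A\}.$$
By locality, for a given starting point and seed, $\Omega$ occurs in the run on $\ell_0$ exactly when it occurs in the run on $\ell_0+v$. Moreover, $p_0=Zp$ outside $O$. Therefore
$$\mathbb P_{\ell_0}(\Omega)=Z\,\mathbb P_{\ell_0+v}(\Omega)\le Z\{p(A)+\varepsilon\}\le e^{-Gb}p_0(A)+\varepsilon.\tag{4}$$

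*Step 3: averaging over the holes.* The mean of $p_0(A)$ is at most $\kappa$. The run on $\ell_0$ is independent of the Poisson process. Condition on such a run, and suppose that
$$\Delta_n^\Pi:=\min_{j<n}|\Pi(\phi^{(n)}-\phi^{(j)})|>R+a.$$
Let $\mathcal B$ be the union of the ball of radius $2R+a$ about $\Pi\phi^{(n)}$ and the balls of radius $R$ about $\Pi\phi^{(j)}$, $j<n$. Since $(2R+a)/a=5+2b/a$, the mean number of Poisson points in $\mathcal B$ is at most $\tau$.

With probability at least $\kappa e^{-\tau}$, the set $\mathcal B$ thus contains exactly one point, and this point lies within distance $a$ of $\Pi\phi^{(n)}$. It is then kept, and it is farther than $R$ from every earlier $\Pi\phi^{(j)}$. Hence $\Omega$ occurs. Averaging (4) and dividing by $\kappa e^{-\tau}$ gives
$$\mathbb P_{\ell_0}(\Delta_n^\Pi>b+3a)\le e^\tau\Big\{e^{-Gb}+\frac{(n+1)\varepsilon}{\tau}\Big(5+\frac{2b}a\Big)^m\Big\}.\tag{5}$$
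Part 1 follows by taking $\Pi=I$ and letting $a$ and $\tau$ tend to $0$.

*Step 4: choice of the subspace.* Let $L=\log(1/\varepsilon)$ and $m=\min(k,\lceil L/3\rceil)$. Take $a=b=u/G$ and $\tau=1$. Since $7^m\le7\varepsilon^{-2/3}$, (5) gives
$$\mathbb P_{\ell_0}(\Delta_n^\Pi>4u/G)\le3e^{-u}+39\,n\varepsilon^{1/3}.$$
If $m=k$, take $\Pi=I$ and the proof is complete.

Otherwise, draw $\Pi$ uniformly. For $z\ne0$ and $0<\beta<1$, Lemma 2.2 of Dasgupta and Gupta (2003) states that
$$\Pr\{|\Pi z|^2\le\beta(m/k)|z|^2\}\le\exp\{m(1-\beta+\log\beta)/2\}.$$
For $\beta=1/25$, this is at most $e^{-m}\le\varepsilon^{1/3}$. Apply it to each nonzero difference $\phi^{(n)}-\phi^{(j)}$. Outside an event of probability $n\varepsilon^{1/3}$, we get $\Delta_n\le5\sqrt{k/m}\,\Delta_n^\Pi$. Since $k/m\le3k/L$, part 2 follows. ∎

**Remark 2** For $a=b=u/G$ with $u$ fixed, $\theta$ may be taken to be a fixed function of $G|\Pi x-z|$. Then $|v|\le u$, and the $j$th derivative of $v$ has operator norm at most $C_jG^j$ in every dimension. For this $u$, part 2 therefore persists if $\mathcal C_G$ is restricted by these bounds.

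### 4.2 A sampler attaining the bound

The construction starts from an integration by parts. For an exponential length, it expresses the invariance property of a velocity-jump process thinned at a constant rate. It serves here only as a tool.

**Lemma 2** *Let $\ell$ be $C^1$ on $K$. Let $\rho\ge0$ have a density $q$ and a survival function $\bar q\le Cq$. Let $\xi$ be a bounded random vector, independent of $\rho$, whose law is invariant under changes of sign of the coordinates. Then, for bounded measurable $\psi$,*
$$\int_Kp(x)\,E\Big[\Big\{1+\frac{\bar q(\rho)}{q(\rho)}\,\xi\cdot\nabla\ell(x)\Big\}\psi(x+\rho\xi)\Big]dx=\int_Kp\,\psi .$$

**Proof** Both integrands are even in each coordinate, so $K$ may be replaced by the torus $(\mathbb R/2\mathbb Z)^k$, on which $p$ is Lipschitz. After the substitution $x'=x+\rho\xi$, the coefficient of $\psi(x')$ on the left is
$$E\int_0^\infty\{q(t)p(x'-t\xi)+\bar q(t)\,\xi\cdot\nabla p(x'-t\xi)\}\,dt .$$
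The integrand is $-\frac{d}{dt}\{\bar q(t)p(x'-t\xi)\}$, so this coefficient equals $p(x')$. ∎

For long steps, the factor in braces can be negative. It is therefore clipped, as in other settings by Pakman et al. (2017) and Chen et al. (2026a). Given the state $x$, one iteration is as follows.

* Draw $V$ and $U$, and compute $\zeta=\eta(1-V)\,U\cdot\nabla\ell(x)$.
* Let $[\zeta]$ be the point of $[-\frac12,\frac12]$ nearest to $\zeta$.
* Move to $x+\delta$ with probability $(1+[\zeta])/2$, and to $x-\delta$ otherwise.

This sampler is local. Since $[\zeta]$ is odd in $U$, its kernel is
$$Q\psi(x)=E\big[(1+[\zeta])\,\psi(x+\delta)\big].$$
Thus $Q=P_{1+[\zeta]}$ and $\frac12W\le Q\le\frac32W$.

**Theorem 3** *Let $\ell$ be $C^1$ on $K$ with $|\nabla\ell|\le G$, where $G\ge1$. Assume that $\lambda:=k/(G\eta)^2\ge2$.*

1. *The kernel $Q$ is uniformly ergodic. From every state, it moves farther than $\eta/300$ with probability greater than $1/2$.*
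2. *One has $e_n(\ell)\le ne^{-\lambda/8}$, and $e_n(\ell)=0$ if $G\eta\le1/2$.*
3. *The stationary distribution $\nu$ of $Q$ satisfies $D(\nu,p)\le\exp(CG^2-\lambda/100)$, where $C$ is universal.*

The bound in part 3 depends on the dimension only through $\lambda$. The proof is in Appendix B.

**Remark 3** In Lemma 2, take $\rho$ exponential with rate $G$ and $\xi$ uniform on the unit sphere. The factor in braces is then nonnegative with mean one, and it defines an exact local sampler on $\mathcal C_G$. On the uniform target, a reflection has probability at most $\sqrt k/G$, so $\mathbb P(\Delta_1>b)\ge e^{-Gb}-\sqrt k/G$. Part 1 of Theorem 2 is thus sharp as $G\to\infty$ with $k$ and $Gb$ fixed.

### 4.3 The minimax bias

Let $\mathcal S(r)$ be the set of local Markov samplers that satisfy two conditions:

* they have a unique stationary distribution $\nu_\ell$ for each $\ell\in\mathcal C_G$;
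* $\mathbb P_\ell(\Delta_1\ge r)\ge1/2$ when $\ell$ is constant.

Define
$$\varepsilon^*(r)=\inf_{\mathcal S(r)}\ \sup_{\ell\in\mathcal C_G}e_1(\ell),\qquad\beta^*(r)=\inf_{\mathcal S(r)}\ \sup_{\ell\in\mathcal C_G}D(\nu_\ell,p).$$

**Theorem 4** *There are universal constants $c,C>0$ with the following property. Let $G\ge1$, $r>50/G$ and $\Lambda=k/(Gr)^2$.*

1. *If $\Lambda\ge C$, then $e^{-7500\Lambda}\le\varepsilon^*(r)\le e^{-c\Lambda}$.*
2. *If $\Lambda\ge CG^2$, then $\frac12e^{-7500\Lambda}\le\beta^*(r)\le e^{-c\Lambda}$.*

**Proof** Suppose that a member of $\mathcal S(r)$ satisfies $\sup e_1\le\varepsilon$ for some $0<\varepsilon<e^{-7500\Lambda}$. Then
$$\frac{50}G\sqrt{\max\{1,3k/\log(1/\varepsilon)\}}<r .$$
Theorem 2 with $\ell_0=-1$, $n=1$ and $u=5/2$ gives $1/2\le3e^{-5/2}+40\varepsilon^{1/3}$. This is false for $\Lambda\ge1$. The first lower bound follows, and (3) gives the second.

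For the upper bounds, apply Theorem 3 with $\eta=300r$, so that $\lambda=\Lambda/90000$. ∎

The restriction on $r$ has the right order: by Theorem 3, $\beta^*(r)=0$ for $r\le1/(600G)$.

**Remark 4** The ordinary H-M algorithm is exact but not local. At equilibrium, its rejection rate is
$$\tfrac12E\int|p(x+\delta)-p(x)|\,dx\le\tfrac12E\int p\,|\delta\cdot\nabla\ell|\le sG/6,$$
as one sees on the torus. It can therefore take $\eta=\sqrt k/G$ and still accept five candidates out of six. By Theorem 2, exact local samplers have steps of order at most $1/G$. The right to discard one integration in six is thus worth a factor of order $\sqrt k$ in step length.

## 5 Application to the Local Linearization scheme

The sampler of Section 4.2 can be run with the matrices $e^{hA_i}$ and $R_i$ that the LL scheme already provides. Define $S_0=\partial_\phi f_0(x)$ and
$$S_{i+1}=e^{hA_i}S_i+R_iB_i+\frac h2\{(A_{i+1}-A_i)S_i+B_{i+1}-B_i\}.\tag{6}$$
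Let $Q_h$ be the kernel obtained from $Q$ by replacing $f$ and $\partial_\phi f$ by $f_h$ and $S$ in the chain-rule formula for $\nabla\ell$.

**Corollary 1** *Assume H1–H3. For $h$ and $\eta$ small enough, $Q_h$ is uniformly ergodic and its stationary distribution $\nu$ satisfies $D(\nu,p)\le Ch^2$, with $C$ independent of $h$ and $\eta$.*

The order $h+\eta$ of Theorem 1 is thus improved to $h^2$ without further matrix exponentials per integration. The proof is in Appendix C.

## 6 Discussion

The bias of the modified H-M algorithm has two avoidable sources. The term $h$ comes from the first-order sensitivities in (2), and the term $\eta$ from inserting a linearization in the Metropolis ratio. What cannot be avoided is the cost of committing to a point before examining it, which Theorem 4 determines up to the constant in the exponent.

These are worst-case statements about step length and bias. They do not bound mixing times, and the numerical constants have not been optimized. The stationary bias is matched only for $\Lambda\ge CG^2$, whereas the one-step error is matched for $\Lambda\ge C$. The targets built in Theorem 2 are not log-concave. The best constant in the exponent, and the corresponding trade-off for log-concave targets, remain open.

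## A Proof of Lemma 1

1. The density of $\delta$ is bounded below near $0$. Hence, for some $c,\varrho>0$, $P_w(x,dx')\ge c\,1_{\{|x-x'|<\varrho\}}dx'$ on $K$. Chaining along segments of the cube shows that a power of $P_w$ dominates a positive multiple of Lebesgue measure. This is Doeblin's condition.

2. By the sign symmetry of $\delta$, the stated function is an eigenfunction of $W$ with eigenvalue $E\cos(\omega\cdot\delta)=E\,\mathrm{sinc}(\eta\,U\cdot\omega)$, where $\mathrm{sinc}(t)=\sin(t)/t$. We have $1-\mathrm{sinc}(t)\ge\min(t^2,1)/7$.

   The variable $U\cdot\omega$ has variance $|\omega|^2/(3k)$ and kurtosis at most $3$. By the Paley-Zygmund inequality, $(U\cdot\omega)^2\ge|\omega|^2/(6k)$ with probability at least $1/12$. The eigenvalue bound follows, since $7\cdot6\cdot12=504$. The last two claims hold because these functions form an orthogonal basis and $\mathcal E(z)=\langle z,(I-W)z\rangle$.

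3. The operator $P_{\tilde w}$ is bounded on $L^2(\mu)$, so
$$\tfrac d{dt}\|z_t\|_\mu^2=2\langle z_t,(P_{\tilde w}-I)z_t\rangle_\mu .$$
Stationarity alone gives $\langle z,(I-P_w)z\rangle_\mu=\mathcal E_{\mu,w}(z)$. By the Cauchy-Schwarz inequality,
$$2\langle z,(P_{\tilde w}-P_w)z\rangle_\mu\le2\chi\|z\|_\mu\sqrt{2\mathcal E_{\mu,w}(z)}\le\mathcal E_{\mu,w}(z)+2\chi^2\|z\|_\mu^2 .$$

4. Part 2 gives $\mathcal E_{\mu,w}\ge\gamma\,\mathrm{Var}_\mu$, with $\gamma=s^2\inf\mu\,\inf w/(504\sup\mu)$. The function $Y(t)=\mathrm{Var}_\mu(z_t)$ thus satisfies $Y(0)=0$ and $Y'\le-\gamma Y+2\chi^2(1+Y)$.

   If $4\chi^2\le\gamma$, then $Y\le4\chi^2/\gamma$ for all $t$. Letting $t\to\infty$ and using part 1 gives $D(\mu,\nu)\le\chi/\sqrt\gamma$. Otherwise, $D(\mu,\nu)\le1\le2\chi/\sqrt\gamma$. ∎

## B Proof of Theorem 3

Note that $s=1/(G\sqrt\lambda)\le1$.

### B.1 Step length and finite-time error

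Ergodicity follows from Lemma 1. Under $W$, condition on a value $V\ge1/10$. Each coordinate of the reflected point has a density at most $1/(sV)$. It therefore moves by at most $sV/20$ with probability at most $1/10$. By Markov's inequality, this happens for half of the coordinates or more with probability at most $1/5$.

Otherwise, the step is at least $(sV/20)\sqrt{k/2}>\eta/300$. A step of at most $\eta/300$ thus has probability at most $3/10$ under $W$, and at most $9/20$ under $Q$. This proves part 1.

Lemma 2 with $\rho=\eta V$ and $\xi=U$ says that the unclipped factor $1+\zeta$ preserves $p$. Hence
$$D(pQ,p)\le\tfrac12\sup_xE(|\zeta|-\tfrac12)_+ .$$
This vanishes if $G\eta\le1/2$. In general, Hoeffding's inequality gives $\Pr(|\zeta|>t)\le2e^{-\lambda t^2/2}$, so
$$D(pQ,p)\le\int_{1/2}^\infty e^{-\lambda t^2/2}dt\le\frac2\lambda e^{-\lambda/8}\le\varepsilon_0:=e^{-\lambda/8}.\tag{7}$$
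Part 2 follows by the triangle inequality.

### B.2 Dimension-free integrability

Part 3 is trivial for $\lambda<2016$ if $C$ is large enough, so assume $\lambda\ge2016$. We first show that $\nu$ has a density and that, for a universal $C_0$,
$$\|p\|_2,\quad\|1/p\|_2,\quad\|\nu\|_2\ \le\ N:=e^{C_0G^2}.\tag{8}$$

The uniform law on $K$ is a 1-Lipschitz image of the standard Gaussian law. Gaussian concentration (Boucheron et al., 2013, Theorem 5.5) therefore gives $\int e^{t(\ell-\int\ell)}\le e^{t^2G^2/2}$ for all real $t$. Taking $t=1$ and $t=\pm2$, and using Jensen's inequality, yields the first two bounds.

For the third, let $\mathcal H_\tau$ multiply the eigenfunction of frequency $\omega$ by $e^{-\tau|\omega|^2}$. Weissler (1980) proves that the Fourier multiplier $(e^{-tj^2})_{j\in\mathbb Z}$ on the circle, with normalized measure, is a contraction from $L^{1+e^{-2t}}$ to $L^2$. This extends to products by Minkowski's inequality. With Hölder's inequality, it gives for every probability density $z\in L^2$
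$$\langle z,\mathcal H_\tau z\rangle=\|\mathcal H_{\tau/2}z\|_2^2\le\|z\|^2_{1+e^{-\pi^2\tau}}\le\|z\|_2^{2(1-\vartheta)},\qquad\vartheta=\tanh(\pi^2\tau/2).$$

Take $\tau=1/(2016G^2)$. Then $\tau\ge s^2$ and $\vartheta\ge\tau$. Since $1-e^{-\tau|\omega|^2}\le(\tau/s^2)\min(s^2|\omega|^2,1)$, part 2 of Lemma 1 yields
$$\|z\|_2^2\le\|z\|_2^{2(1-\vartheta)}+\frac{\mathcal E(z)}{4s^2G^2}.$$
Consequently, $\mathcal E(z)\ge2s^2G^2\|z\|_2^2$ whenever $\|z\|_2^{2\vartheta}\ge2$.

Apply part 3 of Lemma 1 with $w=1$, $\mu=1$ and $\tilde w=1+[\zeta]$. Since $E\zeta^2\le s^2G^2$, we may take $\chi=sG$. The derivative of $\|z_t\|_2^2$ is then nonpositive whenever $\|z_t\|_2^2\ge2^{1/\vartheta}$. As $z_0=1$, it follows that $\|z_t\|_2^2\le2^{2016G^2}$ for all $t$. Since $z_t\to\nu$ in total variation, Fatou's lemma completes the proof of (8).

### B.3 Stationary bias

Let $M\ge1$, $\nu_M=\min(\nu,Mp)$ and $z=\nu_M/p\in[0,M]$. Since $\nu_MQ\le\min(\nu,M\,pQ)$, we have
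$$(\nu_MQ-\nu_M)_+\le M(pQ-p)_+ .$$
The measures $\nu_M$ and $\nu_MQ$ have the same mass. By (7), $\int(\nu_M-\nu_MQ)_+\le M\varepsilon_0$. Expanding the square now gives
$$\iint p(x)Q(x,dx')\{z(x')-z(x)\}^2dx=2\int z\,(\nu_M-\nu_MQ)+\int z^2\,(pQ-p)\le3M^2\varepsilon_0 .$$

Put $\Gamma(x)=E\{z(x+\delta)-z(x)\}^2\le M^2$. Since $Q\ge W/2$, we have $\int p\,\Gamma\le6M^2\varepsilon_0$. By (8),
$$2\mathcal E(z)=\int\Gamma\le\Big(\int p\,\Gamma\Big)^{1/2}\Big(\int\Gamma/p\Big)^{1/2}\le M^2\sqrt{6N\varepsilon_0}.$$
With $\bar z=\int z$, part 2 of Lemma 1 gives
$$\|\nu_M-\bar zp\|_1\le\|p\|_2\,\|z-\bar z\|_2\le25N^2M\varepsilon_0^{1/4}/s .$$

The truncation removes little mass. Indeed, by Hölder's inequality,
$$\|\nu-\nu_M\|_1\le M^{-1/2}\int\nu^{3/2}p^{-1/2}\le M^{-1/2}\|\nu\|_2^{3/2}\|1/p\|_2^{1/2}\le N^2M^{-1/2}.$$
Since $|1-\bar z|\le\|\nu-\bar zp\|_1$, we also have $D(\nu,p)\le\|\nu-\bar zp\|_1$. The choice $M=e^{\lambda/48}$ finally gives
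$$D(\nu,p)\le N^2(1+25G\sqrt\lambda)\,e^{-\lambda/96}\le\exp(CG^2-\lambda/100).\qquad∎$$

## C Proofs for the Local Linearization schemes

In this appendix, constants may depend on the model and on $y$. For small $h$, all numerical solutions stay in a fixed compact set.

### C.1 Parts 1 and 2 of Theorem 1

One LL step has the form $z\mapsto z+h\Psi(z,t,\phi,h)$, where $\Psi$ is $C^2$ and equals $F$ at $h=0$. Its first derivatives in $(z,\phi)$ thus differ from those of $F$ by $O(h)$.

Let $\xi=x'-x$ and $d_i'=f_h(u_i,x')-f_h(u_i,x)$. By the discrete Gronwall inequality, $d_i$ and $d_i'$ are $O(|\xi|)$. Taylor's formula and (2) give
$$d_{i+1}'=d_i'+h(A_id_i'+B_i\xi)+O(h^2|\xi|+h|\xi|^2),$$
$$d_{i+1}=d_i+h(A_id_i+B_i\xi)+O(h^2|\xi|).$$
Since $d_0=d_0'$, a second use of Gronwall's inequality yields $|d_i-d_i'|\le C|\xi|(h+|\xi|)$.

Let $\alpha$ be the Metropolis acceptance probability for $p_h$, and $\tilde\alpha$ the modified one. Both are bounded away from zero, uniformly in small $h$ and $\eta$. The last bound gives $|\alpha-\tilde\alpha|\le C\eta(h+\eta)$. As $W$ is symmetric, $P_\alpha$ preserves $p_h$.

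Parts 1 and 4 of Lemma 1 now give uniform ergodicity and $D(\nu_{h,\eta},p_h)\le C(h+\eta)$. It remains to add $D(p_h,p)\le Ch^2$.

### C.2 Part 3 of Theorem 1

The equation is linear and autonomous, so the LL scheme is exact. Let $g=e^{-(1+x)}$ and $\eta\le1/4$. The true value at $x'=x+\xi$ is $ge^{-\xi}$. Solving (2) shows that the LL2 value is $g(1-\kappa\xi)$, where
$$\kappa=\frac{e^{(1+x)h}-1}{(1+x)h}\in[1+h/2,\ 3.2].$$

If $\xi\le0$, both values lie in $[g,1]$, so $\alpha=\tilde\alpha=1$. If $\xi>0$, both lie in $[0,g]$, and
$$ge^{-\xi}-g(1-\kappa\xi)\ge g(h\xi/2+\xi^2/3).$$
On $[0,g]$, the acceptance probability of a value $z$ is $\exp\{((1-g)^2-(1-z)^2)/2\}$. Its derivative lies between a positive constant and $1$. Hence, for $\xi>0$,
$$\alpha-\tilde\alpha\ge c\,\xi(h+\xi),\qquad1-\tilde\alpha\le C\eta .$$

Take $\psi(x)=-\cos(\pi x)$. This function increases on $K$ and is its own even periodic extension. Since $\delta$ is centered,
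$$(P_{\tilde\alpha}-I)\psi=(W-I)\psi-E\big[(1-\tilde\alpha)\{\psi(x+\delta)-\psi(x)\}\big]=O(\eta^2)$$
uniformly on $K$.

The product $(\alpha-\tilde\alpha)\{\psi(x')-\psi(x)\}$ is always nonnegative. Keeping only $x\in[1/4,1/2]$ and $\delta\in[\eta/2,\eta]$ gives
$$\int p\,(P_\alpha-P_{\tilde\alpha})\psi\ge c\,\eta^2(h+\eta).$$
Because $pP_\alpha=p$ and $\nu_{h,\eta}P_{\tilde\alpha}=\nu_{h,\eta}$, the left side equals
$$\int(I-P_{\tilde\alpha})\psi\ d(p-\nu_{h,\eta})\le C\eta^2D(p,\nu_{h,\eta}).$$
This proves part 3. ∎

### C.3 Corollary 1

Let $A(t)$ and $B(t)$ be $\partial_fF$ and $\partial_\phi F$ along the exact solution. They are $C^2$ in $t$, and $\Sigma=\partial_\phi f$ solves $\Sigma'=A\Sigma+B$. On $[u_i,u_{i+1}]$, this reads
$$\Sigma'=A(u_i)\Sigma+B(u_i)+(t-u_i)\{A'(u_i)\Sigma(u_i)+B'(u_i)\}+O(h^2).$$
By variation of constants, $\Sigma(u_i)$ satisfies (6), written with $A(u_i)$ and $B(u_i)$, up to a remainder $O(h^3)$. These coefficients differ from $A_i$ and $B_i$ by $O(h^2)$, which adds another $O(h^3)$. Gronwall's inequality gives $S_i-\Sigma(u_i)=O(h^2)$. The computed gradient is therefore $\nabla\ell+O(h^2)$, uniformly on $K$.

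For $\eta\sup|\nabla\ell|\le1/2$, no clipping occurs in $Q$, and $Q$ preserves $p$ by Lemma 2. Clipping is 1-Lipschitz, so the weights of $Q$ and $Q_h$ differ by $O(\eta h^2)$. Parts 1 and 4 of Lemma 1 conclude the proof. ∎
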